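# The Worst-Case Error of Modular Subset Selection: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main accuracy theorem for ModularSubsetSelection (MSS), the locally private frequency oracle of Arcolezi (2026). It asserts that $\mathrm{MSE}_{\rm MSS}\le\kappa\,\mathrm{MSE}_{\rm SS}$ for all moduli with finite condition number $\kappa$, where $\mathrm{MSE}_{\rm SS}$ is the benchmark error of SubsetSelection. **This statement is false, so it cannot be proved at full strength.** For every privacy budget, three prime moduli can violate it by an arbitrarily large factor. No power of $\kappa$ below $2$ repairs it.

We give a short, elementary proof of a corrected bound that covers all inputs and all moduli with finite $\kappa$. For $\ell$ equally weighted moduli of size at least $\sqrt k$ on a domain of size $k$, its leading factor is $1+(\kappa^2-1)/(1+\sqrt\ell)^2$. We then recover the original inequality under explicit extra hypotheses, and exhibit moduli for which the error ratio is at most $1+o(1)$.

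## 1 Introduction

In the local model of differential privacy (LDP), a server learns population statistics from reports that users have already randomized. MSS (Arcolezi 2026) shortens these reports by having each user privatize one residue of their input. The server recombines the residues by weighted least squares. We study how much accuracy this recombination costs.

**Problem Statement.** There are $n\ge2$ users with inputs in $[k]=\{0,\dots,k-1\}$ and frequency vector $\mathbf f$. The privacy budget is $\varepsilon>0$. For the unbiased MSS estimate $\hat{\mathbf f}$, put
$$
\mathrm{MSE}_{\rm MSS}=\frac1k\,\mathbb E\|\hat{\mathbf f}-\mathbf f\|^2,
\qquad
\mathrm{MSE}_{\rm SS}=\frac{4e^\varepsilon}{n(e^\varepsilon-1)^2}.
$$
Theorem 3 of Arcolezi (2026) claims that
$$
\mathrm{MSE}_{\rm MSS}\le\kappa\,\mathrm{MSE}_{\rm SS}\tag{1}
$$
whenever the weighted design matrix $A_w$ has finite condition number $\kappa=\sigma_{\max}/\sigma_{\min}$.

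**Related work.** SubsetSelection (SS) and its variance analysis are due to Wang et al. (2016) and Ye and Barg (2018). Pan (2026) studies its exact optimality. We know of no earlier correction of (1), and of no argument for it other than the original sketch.

Our tools have classical sources. Bounding the trace of an inverse through a quadratic majorant of $1/\lambda$ is the moment method of Golub (1974) and Bai and Golub (1997), a relative of Kantorovich's inequality. Our treatment of a fixed dataset is the permutation variance computation of Hoeffding (1951). The description of the Gram matrix through divisibility appears in Arcolezi (2026). The counterexample adapts the known ill-conditioning of Vandermonde matrices with clustered nodes (Li and Liao 2017; Batenkov et al. 2018).

**Our Contributions.** Table 1 lists the results. The corrected bound needs one lemma about a single report and one about a nonnegative matrix. Both are proved here. The only outside theorem used in the paper is the prime number theorem, which supplies primes for the examples.

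| Result | Moduli | $\mathrm{MSE}_{\rm MSS}/\mathrm{MSE}_{\rm SS}$ |
|---|---|---|
| Theorem 1 | any with $\kappa<\infty$ | at most an explicit quadratic in $\kappa$ |
| Corollary 1 | $\kappa\le10$, with size and balance conditions | at most $\kappa$ |
| Corollary 2 | $\ell$ primes from two separated bands | at most $1+17/(1+\sqrt\ell)^2+o(1)$ |
| Theorem 2 | $\ell\ge3$ nearby primes | at least $\kappa^{2-1/(\ell-1)-o(1)}$, with $\kappa\to\infty$ |

*Table 1: Upper and lower bounds on the error of MSS.*

**Comparison with the original argument.** The sketch of (1) uses $\|A_w^\dagger\|^2=\kappa^2/\sigma_{\max}^2$, but its conclusion keeps only one factor of $\kappa$. It also takes each row of $A_w$ to have one nonzero entry, whereas a row for modulus $m_j$ has about $k/m_j$. Theorem 2 shows that the missing factor is needed.

## 2 Preliminaries

We write $t=e^\varepsilon$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The all-ones vector is $\mathbf 1$, and $\preceq$ is the semidefinite order. On $\mathbb R^m$, the projection onto vectors with sum zero is $P=I-\mathbf 1\mathbf 1^\top/m$.

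**Data model.** All results hold both for a fixed dataset with histogram $\mathbf f$ and for inputs drawn independently from $\mathbf f$.

**Conditioning.** The MSS weights, and hence $\kappa$, depend on the number $n_j$ of reports that use each modulus. Expectations are therefore conditional on these counts. The counterexample holds for every positive count vector, so averaging over the counts does not restore (1).

## 3 Modular Subset Selection

We recall the protocol and record the identities needed later.

### 3.1 User-Side Obfuscation

Fix pairwise-coprime moduli $m_0,\dots,m_{\ell-1}\ge2$. Let $\omega_j$ be the integer nearest to $m_j/(t+1)$. The protocol is defined only when $\omega_j\ge1$, which we assume. Since $t>1$, we have $\omega_j\le m_j/2$. Set
$$
\pi_j=\frac{\omega_j}{m_j},\qquad
p_j=\frac{t\pi_j}{1+(t-1)\pi_j},\qquad
q_j=\frac{\omega_j-p_j}{m_j-1}.
$$
A user with input $x$ picks a uniform block $j\in[\ell]$ and reports it together with a set $Z\subseteq[m_j]$ of size $\omega_j$. The set contains $x\bmod m_j$ with probability $p_j$ and is otherwise uniform. Each other residue then appears with probability $q_j$.

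### 3.2 Server-Side Estimation

**Least squares.** Let $A_j\in\{0,1\}^{m_j\times k}$ sum a vector over the residue classes modulo $m_j$. Let $\bar{\mathbf y}_j$ be the average of the indicator vectors $\mathbf 1_Z$ in block $j$, and put
$$
\hat{\mathbf s}_j=\frac{\bar{\mathbf y}_j-q_j\mathbf 1}{p_j-q_j},
\qquad
w_j=\frac{n_j(p_j-q_j)^2}{\pi_j(1-\pi_j)}.
$$
Stack the matrices $\sqrt{w_j}A_j$ into $A_w$ and the vectors $\sqrt{w_j}\hat{\mathbf s}_j$ into $\tilde{\mathbf s}$, omitting empty blocks. The estimate is
$$
\hat{\mathbf f}=G\tilde{\mathbf s},\qquad G=H^{-1}A_w^\top,\qquad H=A_w^\top A_w.
$$
It is unbiased because $\mathbb E\hat{\mathbf s}_j=A_j\mathbf f$ and $GA_w=I$.

**Standardized reports.** For a report $Z_i$ in block $j$, let $\xi_i=(\mathbf 1_{Z_i}-\pi_j\mathbf 1)/\sqrt{\pi_j(1-\pi_j)}$. Block $j$ of $\tilde{\mathbf s}$ is then
$$
\tilde{\mathbf s}_j=\frac1{\sqrt{n_j}}\sum_{i\text{ in block }j}\xi_i+\text{a constant vector}.\tag{2}
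$$

**Gram matrix.** The entry $H_{xy}$ is the sum of $w_j$ over the moduli that divide $x-y$. Every diagonal entry equals $S=\sum_jw_j$, so $\sigma_{\min}^2\le S\le\sigma_{\max}^2$. Let $L\ge1$ be any number such that
$$
H_{xy}\le S/L\quad\text{for all }x\ne y.\tag{3}
$$
The choice $L=1$ is always valid. If all $m_j\ge\sqrt k$, then at most one modulus divides a nonzero difference $x-y$, and $L=S/\max_jw_j$ is valid. For equal weights this is $L=\ell$.

**Row weights.** From the definitions,
$$
p_j-q_j=\frac{m_j}{m_j-1}(p_j-\pi_j),\qquad
p_j-\pi_j=\frac{(t-1)\pi_j(1-\pi_j)}{1+(t-1)\pi_j}.
$$
Substituting into $w_j$ gives
$$
w_j=\frac{n_j}{n}\Big(\frac{m_j}{m_j-1}\Big)^2\frac{1-\delta_j^2}{\mathrm{MSE}_{\rm SS}},
\qquad
\delta_j=\frac{(t+1)\omega_j-m_j}{t\omega_j+m_j-\omega_j}.\tag{4}
$$
The numerator of $\delta_j$ is at most $(t+1)/2$ in absolute value, and the denominator is at least $\max\{m_j,t+1\}$. Define
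$$
\eta=\min\Big\{\frac12,\ \frac{t+1}{2\min_jm_j}\Big\}.
$$
Then $|\delta_j|\le\eta$ and $1/m_j\le\eta$. Summing (4) yields
$$
\frac1S\le\frac{\mathrm{MSE}_{\rm SS}}{1-\eta^2}.\tag{5}
$$

## 4 Analysis of MSS

Section 4.1 proves the corrected bound. Section 4.2 applies it to the choice of moduli, and Section 4.3 disproves (1).

### 4.1 Variance of the Estimator

**Noise in one report.** A standardized report is nearly isotropic, apart from one direction.

**Lemma 1 (One report).** *Fix a block, drop the index $j$, and condition on the true residue $r$. Let $u$ be the unit vector along $Pe_r$. Then*
$$
\mathbb E\,\xi\xi^\top\preceq\frac m{m-1}\big(I+(t-1)uu^\top\big).
$$

*Proof.* We always have $\xi\perp\mathbf 1$ and $\|\xi\|^2=m$. The law of $\xi$ is invariant under permutations fixing $r$. Hence
$$
\mathbb E\,\xi\xi^\top=\beta\,uu^\top+\alpha(P-uu^\top),\qquad\beta+(m-2)\alpha=m,\tag{6}
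$$
where the $\alpha$ term is absent if $m=2$. Here $\beta=\frac m{m-1}\mathbb E\xi_r^2$. Since $\pi\le1/2$,
$$
\mathbb E\xi_r^2=p\,\frac{1-\pi}\pi+(1-p)\frac\pi{1-\pi}
=1+\frac{(1-2\pi)(t-1)}{1+(t-1)\pi}\in[1,t].
$$
Thus $\frac m{m-1}\le\beta\le\frac{tm}{m-1}$, and (6) gives $\alpha\le\frac m{m-1}$. ∎

**Noise amplification.** The decoder enters through $\|G\|_F^2=\operatorname{Tr}H^{-1}$.

**Lemma 2 (Trace of the inverse).** *Under (3),*
$$
\frac Sk\operatorname{Tr}H^{-1}\le1+\frac{\kappa^2-1}{(1+\sqrt L)^2}.
$$

*Proof.* Put $K=H/S$ and $c=1+1/\sqrt L$. The matrix $K$ has unit diagonal and off-diagonal entries in $[0,1/L]$. So every entry satisfies $(K-cI)_{xy}^2\le K_{xy}/L$, and
$$
\|K-cI\|_F^2\le\mathbf 1^\top K\mathbf 1/L\le k\lambda_{\max}(K)/L.
$$
Sum the identity $c^2/\lambda=2c-\lambda+(\lambda-c)^2/\lambda$ over the eigenvalues of $K$. This gives
$$
c^2\operatorname{Tr}K^{-1}\le k(2c-1)+\frac{\|K-cI\|_F^2}{\lambda_{\min}(K)}
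\le k\Big(c^2+\frac{\kappa^2-1}L\Big),
$$
using $2c-1=c^2-1/L$. Divide by $kc^2$ and note that $Lc^2=(1+\sqrt L)^2$. ∎

**Worst-case bound.** It remains to add the contributions of the reports.

**Theorem 1 (Corrected worst-case MSE).** *Let $\rho=\dfrac{n}{(n-1)(1-\eta)(1-\eta^2)}$. For every $\mathbf f$, all moduli with finite $\kappa$, and every $L$ satisfying (3),*
$$
\boxed{\ \mathrm{MSE}_{\rm MSS}\le\rho\left[1+\frac{\kappa^2-1}{(1+\sqrt L)^2}+\frac{\ell(e^\varepsilon-1)}k\,\kappa^2\right]\frac{4e^\varepsilon}{n(e^\varepsilon-1)^2}\ }\tag{7}
$$

*Proof.* List the reports block by block, in random order within each block, and let $X_i$ be the input behind report $i$. Let $G_j$ be the column block of $G$ for modulus $m_j$. By (2) and unbiasedness, $\hat{\mathbf f}-\mathbf f=\sum_iD_i$, where
$$
D_i=n_j^{-1/2}G_j(\xi_i-\mathbb E\xi_i)\quad\text{for $i$ in block }j.
$$
Lemma 1, averaged over $X_i$, gives
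$$
\mathbb E\|D_i\|^2\le\frac{\mathbb E\|G_j\xi_i\|^2}{n_j}\le\frac{\|G_j\|_F^2+(t-1)\|G\|^2}{n_j(1-\eta)}.
$$
Since $\|G\|^2=1/\sigma_{\min}^2\le\kappa^2/S$, it follows that
$$
\sum_i\mathbb E\|D_i\|^2\le\frac{\operatorname{Tr}H^{-1}+\ell(t-1)\kappa^2/S}{1-\eta}.\tag{8}
$$

For independent inputs the cross terms vanish. For a fixed dataset, the $X_i$ are a uniform permutation of the data. Let $X\sim\mathbf f$ and $\varphi_i(x)=\mathbb E[D_i\mid X_i=x]$, so that $\mathbb E\varphi_i(X)=0$. Sampling without replacement gives
$$
\sum_{i\ne i'}\mathbb E\langle D_i,D_{i'}\rangle
=-\frac1{n-1}\sum_{i\ne i'}\mathbb E\langle\varphi_i(X),\varphi_{i'}(X)\rangle
\le\frac1{n-1}\sum_i\mathbb E\|D_i\|^2.
$$
The inequality uses $\|\sum_i\varphi_i(X)\|^2\ge0$ and $\mathbb E\|\varphi_i(X)\|^2\le\mathbb E\|D_i\|^2$.

In both models, $\mathbb E\|\hat{\mathbf f}-\mathbf f\|^2$ is therefore at most $n/(n-1)$ times the right side of (8). Lemma 2 and (5) give (7). ∎

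**Remark 1 (Size of the terms).** We always have $\rho\le16/3$. For fixed $\varepsilon$ and $\ell$, the factor $\rho$ tends to $1$ and the coefficient $\ell(e^\varepsilon-1)/k$ tends to $0$ as $n$, $k$ and the moduli grow. The leading factor $1+(\kappa^2-1)/(1+\sqrt L)^2$ is at most $\kappa$ exactly when $\kappa\le L+2\sqrt L$.

### 4.2 Moduli Selection

**Recovering the linear bound.** The search procedure of Arcolezi (2026) samples moduli up to $0.95k$ and accepts them only if $\kappa\le10$. In that range, (1) holds with its original constant when the weight is spread over enough large moduli.

**Corollary 1 (The original inequality).** *Suppose that $\kappa\le10$, $n\ge200$ and $k\ge250\,\ell e^\varepsilon$. Suppose also that every $j$ satisfies*
$$
\max\{\sqrt k,\ 50(e^\varepsilon+1)\}\le m_j\le0.95k,\qquad w_j\le S/6.
$$
*Then (1) holds for every $\mathbf f$.*

*Proof.* We may take $L=6$. Also $\eta\le0.01$, so $\rho\le1.02$. By (7), the ratio $\mathrm{MSE}_{\rm MSS}/\mathrm{MSE}_{\rm SS}$ is at most
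$$
g(\kappa)=1.02\Big(1+\frac{\kappa^2-1}{11.8}+0.004\kappa^2\Big).
$$
Counting ordered pairs at distance $0$ or $m_j$ gives $\|A_j\mathbf 1\|^2\ge k+2(k-m_j)\ge1.1k$. Hence $\kappa^2\ge\sigma_{\max}^2/S\ge1.1$. Finally, $g(\sqrt{1.1})<1.04<\sqrt{1.1}$ and $g(10)<10$. By convexity, $g(\kappa)\le\kappa$ between these endpoints. ∎

**Bounding $\kappa$ explicitly.** Two separated bands of moduli suffice for good conditioning.

**Lemma 3 (Two bands).** *Suppose that each modulus lies in $[0.5k,0.8k]$ or in $[0.9k,0.95k]$, and that each band carries weight at least $S/3$. Then $\kappa^2\le18$.*

*Proof.* Every residue class has at most two elements, so $\sigma_{\max}^2\le2S$.

Call $x$ *inner* if $0.1k\le x<0.9k$. Take $m_i$ in the lower band and $m_j$ in the upper band. An inner point is alone in its class modulo $m_j$. Every other point $x$ has a class $\{x,x'\}$ modulo $m_i$ with $x'$ inner. Since $z_x^2\le2(z_x+z_{x'})^2+2z_{x'}^2$, every $z\in\mathbb R^k$ satisfies
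$$
\|z\|^2\le2\|A_iz\|^2+3\|A_jz\|^2.
$$
Average over $i$ and $j$ within their bands, in proportion to the weights. This gives $\|z\|^2\le9\|A_wz\|^2/S$, so $\sigma_{\min}^2\ge S/9$. ∎

**Corollary 2 (Near-SS accuracy).** *Fix $\varepsilon$ and an even $\ell$. Choose $\ell/2$ distinct primes from each band, which is possible for large $k$. If $k,n\to\infty$ and $n_j/n\to1/\ell$ for all $j$, then, uniformly in $\mathbf f$,*
$$
\mathrm{MSE}_{\rm MSS}\le\Big(1+\frac{17}{(1+\sqrt\ell)^2}+o(1)\Big)\mathrm{MSE}_{\rm SS}.
$$

*Proof.* Here $\eta\to0$, so (4) gives $w_j/S\to1/\ell$. Apply Lemma 3, and then Theorem 1 with $L=S/\max_jw_j\to\ell$. ∎

The condition on the counts holds almost surely, by the law of large numbers. For $\ell\ge8$, these moduli eventually satisfy every hypothesis of Corollary 1 as well.

### 4.3 Failure of the Linear Bound

**Theorem 2 (Counterexample).** *Fix $\varepsilon>0$ and $\ell\ge3$. There are arbitrarily large $k$ and distinct primes $m_j=(1+o(1))k/\ell$, with $\sum_j(m_j-1)=k$, such that the following holds. For all positive counts $n_j$ and every $\mathbf f$,*
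$$
c_\ell\Big(\frac k{\log k}\Big)^{\ell-1}\le\kappa<\infty,
\qquad
\mathrm{MSE}_{\rm MSS}\ge\frac{\kappa^2}{48(\ell+1)k}\,\mathrm{MSE}_{\rm SS},\tag{9}
$$
*where $c_\ell>0$ depends only on $\ell$.*

*Proof.* For large $N$, the prime number theorem gives at least $N/(2\log N)$ primes in $[N,2N]$. Split them into consecutive groups of $\ell$. Some group has the form $m_j=m+d_j$ with $0\le d_j\le d:=3\ell\log N$ and $d_0=0$. Set $k=\sum_j(m_j-1)$. Throughout, $N$ is large in terms of $\ell$ and $\varepsilon$ only.

Identify $z\in\mathbb R^k$ with the polynomial $\sum_xz_xT^x$. Then $A_j$ is reduction modulo $T^{m_j}-1$.

**Step 1: Full rank.** If $A_wz=0$, then $z$ vanishes at all $m_j$-th roots of unity, for every $j$. These are $1+\sum_j(m_j-1)=k+1$ distinct points. Hence $z=0$, and $\kappa<\infty$.

**Step 2: A small singular value.** Put $B_s=1+T+\dots+T^{s-1}$, with $B_0=0$, and $h=\lfloor m/(2\ell)\rfloor$. Consider
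$$
F=(T^m-1)^{\ell-1}B_h^\ell .
$$
Its degree is at most $(\ell-\frac12)m<k$. Its coefficients below degree $m$ are those of $\pm B_h^\ell$. That polynomial has at most $\ell h$ coefficients, with sum $\pm h^\ell$, so $\|F\|\ge h^\ell/\sqrt{\ell h}$.

Modulo $T^{m_j}-1$ we have $T^m-1\equiv T^m(1-T^{d_j})$. Also $(1-T^{d_j})B_h=(1-T^h)B_{d_j}$. Therefore
$$
F\equiv\big[T^m(1-T^h)B_{d_j}\big]^{\ell-1}B_h .
$$
This is a sum of at most $(2d)^{\ell-1}$ signed cyclic shifts of $B_h$, each of norm $\sqrt h$. Thus $\|A_jF\|\le(2d)^{\ell-1}\sqrt h$ for every $j$, and
$$
\frac1\kappa\le\frac{\sigma_{\min}}{\sqrt S}\le\sqrt\ell\,\Big(\frac{2d}h\Big)^{\ell-1}.\tag{10}
$$
This proves the first part of (9).

**Step 3: A weak direction with sum zero.** Let $z$ be a unit vector with $\|A_wz\|=\sigma_{\min}$, and let $\bar z$ be the mean of its entries. Cauchy–Schwarz and the class sizes give
$$
\|A_jz\|^2\ge\frac{(k\bar z)^2}{m_j},\qquad
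k\le\|A_j\mathbf 1\|^2\le k\Big\lceil\frac k{m_j}\Big\rceil\le\frac{2k^2}{m_j}.
$$
Hence $Sk\bar z^2\le\|A_w(\bar z\mathbf 1)\|^2\le2\sigma_{\min}^2$. The vector $y=z-\bar z\mathbf 1$ has sum zero and satisfies
$$
\|A_wy\|^2\le(1+\sqrt2)^2\sigma_{\min}^2\le6\sigma_{\min}^2,
\qquad
\|y\|^2\ge1-\frac{2\sigma_{\min}^2}S\ge\frac12,
$$
where the last inequality uses (10).

**Step 4: Noise in that direction.** Condition on all inputs and block indices, so that the reports are independent. For one report in block $j$, the mean $\mathbb E\xi$ is parallel to the vector $u$ of Lemma 1. By (6), the eigenvalues of $\operatorname{Cov}\xi$ on $\mathbf 1^\perp$ are
$$
\frac{m_j-\beta}{m_j-2}\qquad\text{and}\qquad\frac{m_j}{m_j-1}\cdot\frac{p_j(1-p_j)}{\pi_j(1-\pi_j)}.
$$
As $N\to\infty$, the first tends to $1$ because $\beta\le2t$. The second tends to $(t+1)^2/(4t)\ge1$. So both exceed $1/2$. By (2), $\operatorname{Cov}\tilde{\mathbf s}\succeq\Pi/2$, where $\Pi$ applies $P$ in every block.

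Each $A_jy$ has sum zero, so $G\Pi A_wy=GA_wy=y$. The mean squared error is at least the expected conditional variance. Hence
$$
k\,\mathrm{MSE}_{\rm MSS}\ge\frac12\|G\Pi\|_F^2\ge\frac{\|y\|^2}{2\|A_wy\|^2}\ge\frac1{24\sigma_{\min}^2}=\frac{\kappa^2}{24\sigma_{\max}^2}.
$$
Every residue class has at most $\ell+1$ elements, so $\sigma_{\max}^2\le(\ell+1)S$. Finally, (4) gives $S\le2/\mathrm{MSE}_{\rm SS}$. This proves (9). ∎

**Corollary 3 (The exponent 2 is optimal).** *For every $\varepsilon>0$, $s<2$ and $C>0$, some moduli with finite $\kappa$ satisfy $\mathrm{MSE}_{\rm MSS}>C\kappa^s\,\mathrm{MSE}_{\rm SS}$. For $s=1$, three primes suffice.*

*Proof.* Choose $\ell\ge3$ with $(2-s)(\ell-1)>1$. Then $\kappa^{2-s}/k\to\infty$ in (9). ∎

**Remark 2 (Ridge regularization).** A fixed ridge parameter $\lambda$ multiplies $\hat{\mathbf f}$ by $(H+\lambda I)^{-1}H$. Once all counts are large enough that $\sigma_{\min}^2\ge\lambda$, this reduces the variance by a factor of at most $4$. The counterexample therefore persists.

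**Remark 3 (The analytic condition-number bound).** For every fixed $\beta>1$, the primes of Theorem 2 eventually lie in $[k/(\beta\ell),\beta k/\ell]$. With equal counts, Theorem 4 of Arcolezi (2026) would then bound $\kappa$ independently of $k$. By (9), that theorem is also false. The numerical test $\kappa\le10$ in the same paper is unaffected, and it rejects these primes.

## 5 Conclusion

The bound $\mathrm{MSE}_{\rm MSS}\le\kappa\,\mathrm{MSE}_{\rm SS}$ does not hold for all moduli. Theorem 1 replaces it under the same hypotheses, with the optimal exponent of $\kappa$ and an elementary proof. The qualitative claim that well-chosen moduli bring MSS within a constant factor of SS is correct, and the constant can be made arbitrarily close to $1$. We have not determined whether (1) holds for all large moduli with $\kappa\le10$ when a few blocks carry most of the weight.
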